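\documentclass[]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cMXZ}{\mathcal{M}_X^Z}

\DeclareMathOperator{\PH}{PH}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\TMT}{TMT}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{Sharp Hausdorff Distance Bounds via Persistence Matching Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The persistence matching diagram describes how a subset $X$ sits inside a dataset $Z$.
Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz bounded the Hausdorff distance $h$ between $X$ and $Z$ by the total length $S$ of the unmatched bars, and refined this bound using the triplet merge tree of $Z$.
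We prove that $h+\sum\max\{0,\,a/2-b,\,a-b-h\}\leq S$, where the sum runs over the matched points $(a,b)$.
Together with the known condition $a-b\leq 2h$, this inequality characterizes the possible values of $h$, $S$ and the matched points.
It improves the upper bound by an unbounded factor and the lower bound by a factor of up to two.
For every diagram, each value between the new bounds is attained once the matched points are moved by at most three times the longest unmatched bar.
Without such a perturbation, we bound the error explicitly and show that finding the exact extreme values is NP-hard.
We also determine the exact range of $h$ for every triplet merge tree.
\end{abstract}
\end{frontmatter}


\section{Introduction}

A machine learning model is usually trained on a subset $X$ of the available data $Z$, and regions of $Z$ that lie far from $X$ are never seen in training.
The Hausdorff distance $d_H(X,Z)$ measures the worst such gap.
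Topological data analysis offers a complementary description, which follows the clusters of $X$ and $Z$ across all scales.
To use that description as an indicator of data quality, one needs to know what it guarantees about $d_H(X,Z)$.

Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz~\cite{source} addressed this question through the persistence matching diagram $D=D(X,Z)$, which is built on the block functions of~\cite{matchings}.
A finite point $(a,b)$ of $D$ matches a bar of length $a$ in the 0-dimensional barcode of $X$ with a bar of length $b$ in that of $Z$.
The remaining bars of $Z$ are unmatched.
Writing $\eta$ for the longest of these and $S$ for their total length, they proved that $\eta\leq d_H(X,Z)\leq S$.
They also showed that it suffices to add the $c_f$ longest unmatched bars, for a number $c_f$ read from the triplet merge tree of $Z$.
In addition, they deduced from the stability theorem of~\cite{stability} that $a-b\leq 2d_H(X,Z)$ for all finite points.
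These are the best bounds of this kind that we know of.

Regarding related invariants, an inclusion of point clouds is also described by the six-pack of persistence diagrams~\cite{chromatic}, whose stability for metric pairs is studied in~\cite{sixpack}, and by mixup barcodes~\cite{mixup}.
Fast algorithms for closely related 0-dimensional invariants appear in~\cite{betti,rtd,correlations}.
Our question goes in the direction opposite to stability: given the invariant, which Hausdorff distances are possible?

The upper bounds of~\cite{source} make no use of the multiset $D_O$ of finite points.
In this paper, we prove that
\begin{equation}\label{eq:main}
d_H(X,Z)+\sum_{(a,b)\in D_O}\max\Big\{0,\ \frac a2-b,\ a-b-d_H(X,Z)\Big\}\ \leq\ S\,.
\end{equation}
We also prove a converse: apart from $a-b\leq 2d_H(X,Z)$, this is the only relation between $D_O$ and positive values of $S$ and $d_H(X,Z)$.
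Applying~\eqref{eq:main} at every scale gives an interval $[\lambda,\Lambda]$ that contains $d_H(X,Z)$, and we show that it is sharp for each individual diagram up to explicit errors.
Besides, we replace the bound involving $c_f$ by the best possible bound in terms of the triplet merge tree.

Inequality~\eqref{eq:main} is related to the classical fact that a minimum spanning tree is at most twice as long as a Steiner tree~\cite{gilbert}.
Its proof sends each point to a nearest point of $X$, as Mehlhorn~\cite{mehlhorn} does for Steiner trees.
In that literature, $S$ corresponds to the loss of a Steiner tree~\cite{loss}.
The matching is what allows us to take the maximum in~\eqref{eq:main} separately for each bar.

Section~\ref{sec:background} recalls matching diagrams and expresses them by counting connected components.
Section~\ref{sec:bounds} presents the new bounds and their sharpness, with examples.
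In Section~\ref{sec:computation}, we explain how to compute the bounds and show that the exact problem is NP-hard.
Section~\ref{sec:future} contains conclusions and open questions.
The longer proofs are collected in~\ref{sec:proofs}.


\section{Matching diagrams and connected components}\label{sec:background}

In this section, we fix the notation and reduce the matching diagram to a counting formula.
All later proofs use the diagram only through this formula.

\subsection{Background}

The definitions of block function, matching diagram and triplet merge tree below are those of~\cite{source}.

\subsubsection{Pairs and Vietoris-Rips graphs}

A \emph{pair} $(X,Z)$ consists of a finite metric space $(Z,d)$ and a nonempty subset $X$.
We put $n=\#Z$ and $\ell=\#X$.
The \emph{height} of $z\in Z$ is $d(z,X)$, so that $d_H(X,Z)$ is the largest height.

For $t\geq0$, the graph $\VR_t(Z)$ has vertex set $Z$ and joins two points when their distance is at most $t$.
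We call a component of $\VR_t(Z)$ \emph{free} if it is disjoint from $X$.
We use two standard facts.
First, the number of edges longer than $t$ in a minimum spanning tree is one less than the number of components formed by all edges of length at most $t$.
Second, if $d$ is the shortest path metric of a weighted graph, then $\VR_t(Z)$ has the same components as the subgraph of edges of length at most $t$.

\subsubsection{The block function and the matching diagram}

Let $V=\PH_0(X)$ and $U=\PH_0(Z)$ be the 0-dimensional persistent homology modules over $\Z_2$, so that $V_0\subseteq U_0$ have bases $X\subseteq Z$.
Put $A_s=\ker(V_0\to V_s)$ and $B_t=\ker(U_0\to U_t)$, and also $A_a^-=\bigcup_{s<a}A_s$ and $B_b^-=\bigcup_{t<b}B_t$.
For $a,b>0$, the block function is
\[
\cMXZ(a,b)=\dim\frac{A_a\cap B_b}{A_a^-\cap B_b+A_a\cap B_b^-}\,.
\]
It vanishes if $a<b$.
The \emph{matching diagram} is the multiset $D(X,Z)=D_O\sqcup D_\infty$, where $D_O$ contains $\cMXZ(a,b)$ copies of $(a,b)$.
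The multiplicity of $(\infty,b)$ in $D_\infty$ is that of $[0,b)$ in the barcode of $U$, minus $\sum_a\cMXZ(a,b)$.
One has $\#D_O=\ell-1$ and $\#D_\infty=n-\ell$ \cite[Remark~3.2]{source}.

More generally, a \emph{diagram} is any finite multiset $D$ of points $(a,b)$ with $0<b\leq a\leq\infty$ and $b<\infty$.
It splits into $D_O$ and $D_\infty$ according to whether $a$ is finite.
It is \emph{realizable} if it equals $D(X,Z)$ for some pair.
From now on, the \emph{bars} of $D$ are the unmatched ones, that is, the second coordinates of the points of $D_\infty$, with multiplicity.
We denote by $S(r)$ the sum and by $\eta(r)$ the maximum of the bars that are at most $r$.
Also, we write
\[
S=S(\infty),\qquad \eta=\eta(\infty),\qquad \delta=\max_{(a,b)\in D_O}(a-b)\,.
\]
Empty sums and maxima are zero.

\subsubsection{Triplet merge trees and the known bounds}

Write $Z=\{z_0,\dots,z_{n-1}\}$ with $X=\{z_0,\dots,z_{\ell-1}\}$.
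For $j\geq1$, let $\beta_j$ be the first scale at which the component of $z_j$ contains a point of smaller index, and let $z_i$ be the point of least index in that component.
The triplets $(z_j,\beta_j,z_i)$ form the \emph{triplet merge tree} $\TMT(Z)$.
Knowing $\TMT(Z)$ is equivalent to knowing the components of $\VR_t(Z)$ for all $t$.

Let $c_f$ be the largest size of $C\setminus X$ over the components $C$ of $\VR_\eta(Z)$, and let $S_f$ be the sum of the $c_f$ longest bars.
The bounds in \cite[Subsection~3.1 and Propositions~3.5 and~3.6]{source} read
\begin{equation}\label{eq:known}
\max\{\eta,\delta/2\}\ \leq\ d_H(X,Z)\ \leq\ S_f\ \leq\ S\,.
\end{equation}

\subsection{From the block function to component counts}

For finite $s,t\geq0$, let $N(s,t)$ be the number of components of the graph $\VR_s(X)\cup\VR_t(Z)$.
These graphs were used in \cite[Section~3]{stability} to interpret the block function geometrically.
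The next result is a cumulative form of that interpretation.

\begin{proposition}\label{prop:count}
The diagram $D=D(X,Z)$ is the unique diagram such that
\[
N(s,t)=1+\#\{(a,b)\in D\mid a>s,\ b>t\}\qquad\mbox{for all } s,t\geq0\,.
\]
Moreover, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The number of free components of $\VR_t(Z)$ is the number of bars longer than $t$.
\item Exactly $1+\#\{(a,b)\in D_O\mid a>s,\ b>t\}$ components of $\VR_s(X)\cup\VR_t(Z)$ meet $X$. In particular, $\VR_s(X)$ has $1+\#\{(a,b)\in D_O\mid a>s\}$ components.
\item $D_O$ has no point with $a>s$ and $b\leq t$ if and only if any two points of $X$ that are connected in $\VR_t(Z)$ are connected in $\VR_s(X)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The two summands in the denominator of $\cMXZ(a,b)$ meet in $A_a^-\cap B_b^-$, so $\cMXZ(a,b)$ equals
\[
\dim(A_a\cap B_b)-\dim(A_a^-\cap B_b)-\dim(A_a\cap B_b^-)+\dim(A_a^-\cap B_b^-)\,.
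\]
By telescoping, $\dim(A_s\cap B_t)$ counts the points of $D$ with $a\leq s$ and $b\leq t$.
Taking $t$ large, $\dim A_s$ counts those with $a\leq s$.
By the definition of $D_\infty$, $\dim B_t$ counts those with $b\leq t$.
Hence $\dim(A_s+B_t)$ counts those with $a\leq s$ or $b\leq t$.
Now, $A_s+B_t$ is spanned by the boundaries of the edges of $\VR_s(X)\cup\VR_t(Z)$, so $N(s,t)=n-\dim(A_s+B_t)$.
Since $\#D=n-1$, the formula follows.
It determines $D$ by inclusion and exclusion.

The components of $\VR_s(X)\cup\VR_t(Z)$ that miss $X$ are the free components of $\VR_t(Z)$.
Taking $s$ large gives (a), and subtracting (a) from the formula gives (b).
Both conditions in (c) say that the count in (b) is the same at $(s,t)$ as at $(s,0)$.
\qed
\end{proof}

The lower bound in~\eqref{eq:known} can be read from this proposition.
Put $h=d_H(X,Z)$.
There is no free component at scale $h$, so $\eta\leq h$.
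Also, replacing each vertex by a nearest point of $X$ turns a path in $\VR_b(Z)$ into a path in $\VR_{b+2h}(X)$, so (c) gives $\delta\leq2h$.


\section{Sharp bounds for the Hausdorff distance}\label{sec:bounds}

In this section, we study the set
\[
\cH(D)=\{\,d_H(X,Z)\mid D(X,Z)=D\,\}\,.
\]
Its infimum and supremum are the best bounds that the diagram can provide.
Afterwards, we consider the same question for triplet merge trees.
The four theorems of this section are proven in~\ref{sec:proofs}.

\subsection{Bounds from the matched points}

Fix a diagram $D$. For $p=(a,b)\in D_O$ and $h\geq0$, define
\[
\sigma_p=\min\{a/2,\,a-b\},\qquad s_p(h)=\min\{h,\sigma_p\},
\]
\[
c_p(h)=a-b-s_p(h)=\max\{0,\ a/2-b,\ a-b-h\}\,.
\]
The least value of $c_p$ is $e_p=a-b-\sigma_p=\max\{0,a/2-b\}$.
We put $\sigma=\max_p\sigma_p$.

Intuitively, a path that joins two points of $X$ at distance $a$, and whose longest step is $b$, needs further steps of total length at least $a-b$.
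A part $s_p(h)$ of this length can be shared with a path that leads to a point of height $h$.
The remainder $c_p(h)$ is the cost of $p$.

We add up these costs, both globally and up to each scale $r>0$.
Writing $D_O^r=\{(a,b)\in D_O\mid b\leq r\}$, let
\[
\Phi(h)=h+\sum_{p\in D_O}c_p(h),\qquad
\Psi_r(h)=\max_{p\in D_O^r}s_p(h)+\sum_{p\in D_O^r}c_p(h)\,.
\]
Our bounds are
\begin{align*}
\lambda&=\min\big\{\,h\geq\max\{\eta,\delta/2\}\ \big|\ \Psi_r(h)\leq S(r)\mbox{ for all } r>0\,\big\},\\
\Lambda&=S-\sum_{(a,b)\in D_O}\max\{0,\ a/2-b\},
\end{align*}
where $\lambda=\infty$ if there is no such $h$.

\begin{remark}\label{rem:elementary}
We will use three elementary properties.
\begin{enumerate}[label=(\alph*)]
\item $\Psi_r$ is continuous and non-increasing. Indeed, if $p^*$ maximizes $\sigma_p$ on $D_O^r$, then
\begin{equation}\label{eq:psi}
\Psi_r(h)=\sum_{(a,b)\in D_O^r}(a-b)-\sum_{p\in D_O^r\setminus\{p^*\}}\min\{h,\sigma_p\}\,.
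\end{equation}
\item If $\lambda\leq h\leq\Lambda$, then $\Phi(h)\leq S$. For $h\leq\sigma$, this holds because $\Phi(h)=\Psi_r(h)$ when $r$ is large. For $h\geq\sigma$, it holds because $\Phi(h)=h+S-\Lambda$.
\item If $2h\geq\delta$, then $c_p(h)\leq h$. Indeed, $a-b-h\leq h$ and $a/2-b\leq(a-b)/2\leq h$.
\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:bounds}
Every pair $(X,Z)$ satisfies~\eqref{eq:main}, that is, $\Phi(d_H(X,Z))\leq S$. Moreover,
\[
\lambda\ \leq\ d_H(X,Z)\ \leq\ \Lambda\,.
\]
\end{theorem}

By definition, $\lambda\geq\max\{\eta,\delta/2\}$ and $\Lambda\leq S$.
The following examples show how large the gain can be.

\begin{example}\label{ex:star}
Let $Z$ be the vertex set of a star with $m\geq3$ legs, each made of $k\geq 2$ unit edges, and let $X$ be the set of leaves.
Then $D_O$ consists of $m-1$ copies of $(2k,1)$, and there are $m(k-1)+1$ unit bars.
Both upper bounds in~\eqref{eq:known} equal $m(k-1)+1$, which is unbounded in $m$, whereas $\Lambda=k$.
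Also, $\Psi_1(h)=S+(m-2)(k-h)$ for $h\leq k$, so $\lambda=k$.
Thus, the diagram alone determines that $d_H(X,Z)=k$.
\end{example}

\begin{example}\label{ex:lower}
Take a star with three legs, one made of $k\geq2$ unit edges and each of the others made of one edge of length $k$.
Let $X$ again be the set of leaves.
Then $D_O$ consists of two copies of $(2k,k)$, and there are $k$ unit bars.
The lower bound in~\eqref{eq:known} is $k/2$.
Since $\Psi_k(h)=2k-h$ for $h\leq k$ and $S(k)=k$, we obtain $\lambda=k=d_H(X,Z)$.
\end{example}

\subsection{Sharpness of the bounds}

First, we state that~\eqref{eq:main} cannot be improved, for any choice of $D_O$ and $S$.
Notice that $\delta$ and $\Phi$ depend only on $D_O$.

\begin{theorem}\label{thm:converse}
Let $P$ be a diagram all of whose points are finite, and let $S,h>0$.
There is a pair with $D_O=P$, total bar length $S$ and Hausdorff distance $h$ if and only if $\delta\leq 2h$ and $\Phi(h)\leq S$.
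\end{theorem}

Next, we prescribe every bar and not only their sum.
Let $D^-$ be obtained from $D$ by keeping $D_\infty$ and replacing each $(a,b)\in D_O$ with
\[
\big(\max\{b,\ a-3\eta(b)\},\ b\big)\,.
\]
This moves the points horizontally by at most $3\eta$, however many points there are, and it does not change the barcode of $Z$.

\begin{theorem}\label{thm:sharp}
Let $D$ be a diagram, with associated quantities $\lambda$, $\Lambda$, $\eta$ and $\sigma$.
\begin{enumerate}[label=(\roman*)]
\item We have $\cH(D)\subseteq[\lambda,\Lambda]\subseteq\cH(D^-)$.
\item Suppose that $D$ is realizable, and put $\mu=\max\{\eta,\sigma\}$ and $\ell=\#D_O+1$. Then
\[
\inf\cH(D)\leq\mu\leq2\lambda
\qquad\mbox{and}\qquad
\sup\cH(D)\geq\Lambda-\frac\mu2-2(\ell-1)\eta\,.
\]
Furthermore, $\cH(D)$ contains every $h$ with $\mu\leq h\leq\Lambda-\mu/2-2(\ell-1)\eta$.
\end{enumerate}
\end{theorem}

In particular, on no realizable diagram can a valid lower bound exceed $2\lambda$.
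The next example shows that an error of order $(\ell-1)\eta$ is unavoidable for any upper bound that varies continuously with the points of the diagram.

\begin{example}\label{ex:discontinuous}
For $m\geq1$ and $0\leq\varepsilon\leq1$, let $D^\varepsilon$ consist of $m$ copies of $(2+\varepsilon,1)$ and $m+1$ copies of $(\infty,1)$.
It is realizable: start with the pair $(\{0\},\{0,1\})$ and apply Lemma~\ref{lem:tooth} $m$ times, with $v=1$, $x=0$ and $Q=\{1\}$.

Suppose that $\varepsilon>0$.
In any realization, the $m+1$ points of $X$ are more than $2$ apart and $\VR_1(Z)$ is connected.
Hence each point of $X$ has its own neighbor in $Z\setminus X$.
These neighbors exhaust $Z\setminus X$, so $\cH(D^\varepsilon)=\{1\}$.

On the other hand, $m+1\in\cH(D^0)$.
To see this, attach $m$ leaves by unit edges to the vertex $1$ of the path $0,1,\dots,m+1$, and let $X$ consist of $0$ and these leaves.
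Therefore, as $\varepsilon\to0$, a continuous upper bound exceeds $\sup\cH(D^\varepsilon)$ by at least $m-o(1)$, and here $m=(\ell-1)\eta$.
\end{example}

\subsection{The exact range for a triplet merge tree}

The bound $S_f$ uses $\TMT(Z)$ and $\ell$.
For these data, the problem has an exact answer.
Let $u(y,z)$ be the first scale $t$ at which $y$ and $z$ are connected in $\VR_t(Z)$.
This is an ultrametric determined by $\TMT(Z)$.
For $x\in X$, define
\[
Y_x=\Big\{z\in Z\setminus X\ \Big|\ u(z,x)=\min_{x'\in X}u(z,x')\Big\},\qquad
\tau_x=\sum_{z_j\in Y_x}\beta_j\,,
\]
and put $\tau=\max_{x\in X}\tau_x$.
That is, $z\in Y_x$ if $x$ belongs to the first component that contains $z$ and meets $X$.

\begin{theorem}\label{thm:tree}
Every pair satisfies $\eta\leq d_H(X,Z)\leq\tau\leq S_f$.
Conversely, for every $h\in[\eta,\tau]$, there is a metric on $Z$ with the same triplet merge tree for which $d_H(X,Z)=h$.
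\end{theorem}

\begin{example}
Let $X$ be the vertex set of a path with $m\geq2$ vertices and edges of length $2$.
To form $Z$, attach a leaf at distance $1$ to each vertex, and one more leaf at distance $2$ to the first vertex.
Then $S_f=\Lambda=m+2$, while $\tau=3$.
In Example~\ref{ex:star}, on the contrary, $\tau=S$ is much larger than $\Lambda$.
Thus, the upper bound to use is $\min\{\Lambda,\tau\}$, which never exceeds $S_f$.
\end{example}


\section{A computation procedure for the bounds}\label{sec:computation}

We assume that $D$ and $\TMT(Z)$ have been computed, for instance by the $\cO(n^2\log n+\ell^3)$ procedure of \cite[Section~5]{source}.

\subsection{Computing $\lambda$, $\Lambda$ and $\tau$}

The bound $\Lambda$ is a single sum.
For $\lambda$, it is enough to let $r$ range over the second coordinates of $D_O$, because $\Psi_r$ changes only at these values and $S(r)$ is non-decreasing.
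For each such $r$, Formula~\eqref{eq:psi} gives the least $h$ with $\Psi_r(h)\leq S(r)$ in one pass through the sorted values $\sigma_p$.

For $\tau$, we go through the merge tree by increasing scale and store a number $\theta(C)$ for each component, with $\theta=0$ on single points.
When $C_1,\dots,C_k$ merge into $C$ at scale $b$, we set $\theta(C)=(k-1)b+\sum_i\theta(C_i)$ if $C$ is free, and otherwise
\[
\theta(C)=\max_{C_i\ \text{not free}}\theta(C_i)+\sum_{C_i\ \text{free}}\big(\theta(C_i)+b\big)\,.
\]
By induction, if $C$ is free, then $\theta(C)$ is the sum of $\beta_j$ over the points of $C$ other than the one of least index.
If $C$ is not free, then $\theta(C)=\max_{x\in X\cap C}\sum_{z_j\in Y_x\cap C}\beta_j$.
Hence $\tau=\theta(Z)$.
Altogether, the three bounds take $\cO(n\log n+\ell^2)$ additional operations.

\subsection{Hardness of the exact problem}

One may ask for an efficiently computable version of Theorem~\ref{thm:sharp} with no error terms.
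Unless $\mathrm{P}=\mathrm{NP}$, there is none.

\begin{proposition}\label{prop:hard}
For diagrams with integer coordinates, computing either $\inf\cH(D)$ or $\sup\cH(D)$ is NP-hard, even if a realization with $Z\subset\R$ and $\#X=2$ is given.
Deciding whether a diagram is realizable is strongly NP-hard.
\end{proposition}

\begin{proof}
We reduce from \textsc{Partition} and from \textsc{3-Partition}~\cite{garey}.
By Proposition~\ref{prop:count} with $s=0$, the edge lengths of a minimum spanning tree $T$ of $Z$ are the second coordinates of the points of $D(X,Z)$.

Let $g_1\leq\dots\leq g_k$ be positive integers with sum $L$.
Take a subset $Z$ of $[0,L]$ with these consecutive gaps, in any order, and let $X=\{0,L\}$.
Its diagram $D$ consists of $(L,g_k)$ and the points $(\infty,g_j)$ for $j<k$.
In any realization of $D$, the tree $T$ has length $L$ and joins two points at distance $L$.
Hence $T$ is a geodesic path, and the realization has the form just described.
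It follows that $\sup\cH(D)=L/2$ if and only if the gaps split into two parts of equal sum.

For the infimum, take positive integers with sum $2B$, each at most $B$, and add one more gap of length $B$.
Then $L=3B$ and $d_H(X,Z)\geq\delta/2=B$.
Equality holds exactly when $Z$ avoids the open interval $(B,2B)$, that is, when this interval is a gap.
This can be arranged if and only if the given integers split into two parts of sum $B$.

Finally, let $w_1,\dots,w_{3k}\in(B/4,B/2)$ be integers with sum $kB$, where $k\geq3$.
Let $D$ have $k-1$ copies of $(6B,2B)$ and the bars $2B,w_1,\dots,w_{3k}$.
Suppose that the $w_j$ split into $k$ triples of sum $B$.
Take a star with $k$ legs, each formed by an edge of length $2B$ followed by a triple, and let $X$ be the set of leaves.
By Proposition~\ref{prop:count}, this pair realizes $D$.

Conversely, in any realization, $T$ has length $3kB$ and the $k$ points of $X$ are at least $6B$ apart.
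View $T$ as a union of segments.
From each $x\in X$, follow $T$ towards another point of $X$ for a length $3B$.
Two of these $k$ arcs can meet only at their final points, so by their total length they cover $T$.
Since $T$ is connected, it is a star with $k$ legs of length $3B$, and its center is a vertex because $k\geq3$.
No leg contains two of the $k$ edges of length $2B$, so each contains exactly one.
The other edges give $k$ groups of sum $B$, which must be triples.
\qed
\end{proof}


\section{Conclusion and future work}\label{sec:future}

We have found the exact relation between the Hausdorff distance, the matched points and the total length of the unmatched bars.
We have also found the exact range of the Hausdorff distance for a given triplet merge tree.
Together, these results replace~\eqref{eq:known} by
\[
\lambda\ \leq\ d_H(X,Z)\ \leq\ \min\{\Lambda,\tau\}\,.
\]
When every point of the diagram is prescribed, our description of the range is approximate, with the errors given in Theorem~\ref{thm:sharp}.
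We do not know the best constants in that theorem.

Two further questions remain.
Our bounds hold in every metric space, but the pairs that show their sharpness need not be Euclidean, so better bounds may exist for Euclidean data.
Also, we have not determined the range of the Hausdorff distance when the merge trees of both $X$ and $Z$ are prescribed.


\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Proofs}\label{sec:proofs}

\subsection{Operations on pairs}

We start with four operations whose effect on the diagram can be controlled.
Throughout, $(X,Z)$ is a pair with diagram $D$.
Let $Z_r$ be the union of the components of $\VR_r(Z)$ that meet $X$, and put $h_r=d_H(X,Z_r)$.
This is non-decreasing in $r$ and at most $d_H(X,Z)$.

\begin{lemma}\label{lem:restrict}
The finite points with $b\leq r$ are the same in $D(X,Z_r)$ and in $D$.
The bars of $D(X,Z_r)$ form a sub-multiset of the bars of $D$ that are at most $r$.
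\end{lemma}

\begin{proof}
For $t\leq r$, no edge of $\VR_t(Z)$ leaves $Z_r$.
Hence the counts in Proposition~\ref{prop:count}(b) agree for the two pairs whenever $t\leq r$, which gives the first claim.
For such $t$, the number of free components of $\VR_t(Z)$ is that of $\VR_t(Z_r)$ plus the number of components of $\VR_t(Z\setminus Z_r)$.
Both summands are non-increasing in $t$, so each drop of the first is at most the drop of the total.
Since the first vanishes at $t=r$, the second claim follows from Proposition~\ref{prop:count}(a).
\qed
\end{proof}

The next operation identifies two points.
A similar device, with a different choice of points, is used in \cite[Lemma~1]{correlations} to compute kernel barcodes.

\begin{lemma}\label{lem:contract}
Suppose that $D_O\neq\emptyset$, and let $b$ be the largest second coordinate in $D_O$.
For some $(a,b)\in D_O$, there is a pair with diagram $D\setminus\{(a,b)\}$ and with the same function $r\mapsto h_r$.
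\end{lemma}

\begin{proof}
By Proposition~\ref{prop:count}(b), $X$ lies in one component of $\VR_t(Z)$ if and only if $t\geq b$.
Choose $x,x'\in X$ in different components of $\bigcup_{t<b}\VR_t(Z)$, with $a=d(x,x')$ as small as possible.
Then $x$ and $x'$ are disconnected in $\VR_s(X)\cup\VR_t(Z)$ exactly when $s<a$ and $t<b$.

Identify $x$ with $x'$, and use the quotient metric
\[
d'(y,z)=\min\big\{d(y,z),\ d(y,\{x,x'\})+d(z,\{x,x'\})\big\}\,.
\]
In each of the graphs $\VR_s(X)$ and $\VR_t(Z)$, this merges the components of $x$ and $x'$ and leaves the others unchanged.
Thus $N(s,t)$ drops by one if $s<a$ and $t<b$, and is otherwise unchanged.
By Proposition~\ref{prop:count}, $D$ is the new diagram together with $(a,b)$.
Neither the height of a point nor the scale at which it becomes connected to $X$ has changed, so $h_r$ is preserved.
\qed
\end{proof}

To add a bar $w$ to the diagram, we \emph{append} it at a point $v\in Z$.
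This means adding a point $v'\notin X$ with $d(v',z)=w+d(v,z)$ for all $z\in Z$.
It increases $N(s,t)$ by one exactly when $t<w$, and the height of $v'$ exceeds that of $v$ by $w$.
The following lemma adds a finite point.

\begin{lemma}\label{lem:tooth}
Let $v\in Z$ have height $y=d(v,x)$, where $x\in X$.
Let $b>0$ be such that $v$ and $x$ are connected in $\VR_b(Z)$, and let $Q$ be a finite multiset in $(0,b]$ with sum $q$.
Suppose that
\[
y\leq b+q\qquad\mbox{and}\qquad b\leq a\leq y+b+q\,.
\]
Then there is a pair $(X',Z')$, with $X\subset X'$ and $Z\subset Z'$, whose diagram is $D$ together with the point $(a,b)$ and the bars in $Q$.
Distances and heights in $Z$ are unchanged, and the new points have height at most $q$.
\end{lemma}

\begin{proof}
To the complete graph on $Z$, add a path from $v$ to a new vertex $x'$.
Its first edge has length $b$, and its other edges have the lengths in $Q$.
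Add also an edge $[x,x']$ of length $a$.
Let $Z'$ be the vertex set with the shortest path metric, and let $X'=X\cup\{x'\}$.

The new edges form a route from $v$ to $x$ of length $b+q+a\geq y$, so distances in $Z$ are unchanged.
For $z\in Z$, we have
\[
d(x',z)=\min\{a+d(x,z),\ b+q+d(v,z)\}\geq d(x,z)\,,
\]
so heights in $Z$ are unchanged.
All new points lie within $q$ of $x'$.
For $z\in X$, the same formula gives $d(x',z)\geq a=d(x',x)$.
Hence any edge $[x',z]$ of $\VR_s(X')$ can be replaced by a path through $x$, and $[x,x']$ is the only new edge that affects the components of $\VR_s(X')$.
In $\VR_t(Z')$, the edge $[x,x']$ is redundant, since $a\geq b$ and its ends are already connected at scale $b$.

Therefore, the new value of $N(s,t)$ is found by adding to $\VR_s(X)\cup\VR_t(Z)$ the new vertices, the edges of the new path of length at most $t$, and the edge $[x,x']$ if $a\leq s$.
If $t\geq b$, the count does not change.
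If $t<b$, the path contributes $1+\#\{w\in Q\mid w>t\}$ new components, and $[x,x']$ removes one of them when $a\leq s$.
The claim follows from Proposition~\ref{prop:count}.
\qed
\end{proof}

The last operation lowers the Hausdorff distance and keeps the diagram.

\begin{lemma}\label{lem:shortcut}
If $\max\{\eta,\sigma\}\leq h<d_H(X,Z)$, then $h\in\cH(D)$.
\end{lemma}

\begin{proof}
Here $X\neq Z$, so $h\geq\eta>0$.
For each $z$ of height greater than $h$, choose $x_z\in X$ connected to $z$ in $\VR_\eta(Z)$, and add an edge $[z,x_z]$ of length $h$ to the complete graph on $Z$.
Let $d'\leq d$ be the shortest path metric.
Then $d'(z,X)=\min\{d(z,X),h\}$ for all $z$, so the new Hausdorff distance is $h$.
Since $h\geq\eta$, the components of $\VR_t(Z)$ are unchanged for all $t$.
By Proposition~\ref{prop:count}, it remains to show the same for $\VR_s(X)$.

Consider a path of length $L$ in the enlarged graph, from $x\in X$ to $x'\in X$, with no interior vertex in $X$.
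We claim that $x$ and $x'$ are connected in the original graph $\VR_L(X)$.
If the path has no new edge, then $d(x,x')\leq L$.
Otherwise, after reversing it if necessary, it starts with a new edge $[x,z]$.
The rest has length $t=L-h\geq d'(z,X)=h$.
Thus all edges of the path have length at most $t$, and $x$ and $x'$ are connected in $\VR_t(Z)$.
Since $\sigma\leq h$, every $(a,b)\in D_O$ with $b\leq t$ satisfies $a\leq\max\{2h,h+b\}\leq L$.
Now Proposition~\ref{prop:count}(c) proves the claim.

Cutting a shortest path at its vertices in $X$, we conclude that two points of $X$ with $d'(x,x')\leq s$ are connected in the original $\VR_s(X)$.
As $d'\leq d$, the components are unchanged.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}

Put $h=d_H(X,Z)$.
Let $g(z)$ be the height of $z$, and let $\pi(z)$ be a nearest point of $X$.
Consider the mutually inverse increasing bijections of $[0,\infty)$ given by
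\[
\varphi(a)=\max\{a/2,\ a-h\},\qquad \psi(t)=t+\min\{t,h\}\,.
\]
Give an edge $[y,z]$ of the complete graph on $Z$ the weight $\omega=\varphi(d(y,z))$ if $y,z\in X$, and $\omega=d(y,z)$ otherwise.
Let $T$ be a minimum spanning tree for $\omega$.
We first compute its weight and then bound it from below.

Since $\psi(t)\geq t$, the edges of weight at most $t$ form the graph $\VR_{\psi(t)}(X)\cup\VR_t(Z)$.
By Proposition~\ref{prop:count},
\begin{equation}\label{eq:weight}
\omega(T)=\int_0^\infty\big(N(\psi(t),t)-1\big)\,dt=S+\sum_{(a,b)\in D_O}\min\{\varphi(a),b\}\,.
\end{equation}

Now, for an edge $e=[y,z]$ of $T$ with $g(y)\leq g(z)$, put $\gamma(e)=\omega(e)+g(y)$.
We claim that
\begin{equation}\label{eq:gamma}
g(z)\leq\gamma(e)\qquad\mbox{and}\qquad d(\pi(y),\pi(z))\leq\psi(\gamma(e))\,.
\end{equation}
If $y,z\in X$, then $g(z)=0$ and $\psi(\gamma(e))=d(y,z)$.
Otherwise, $\gamma(e)=d(y,z)+g(y)\geq g(z)$, and the triangle inequality gives
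\[
d(\pi(y),\pi(z))\leq\gamma(e)+g(z)\leq\gamma(e)+\min\{\gamma(e),h\}\,.
\]
This proves~\eqref{eq:gamma}.

Let $T_t$ consist of the vertices with $g\leq t$ and the edges of $T$ with $\gamma\leq t$.
By the first inequality in~\eqref{eq:gamma}, this is a subforest of $T$, and it contains $X$.
By the second, $\pi$ induces a map from the components of $T_t$ to those of $\VR_{\psi(t)}(X)$.
This map is surjective because $\pi$ fixes $X$.
The number of components of a forest is its number of vertices minus its number of edges, so Proposition~\ref{prop:count}(b) yields
\[
\#\{e\in T\mid\gamma(e)>t\}-\#\{z\in Z\mid g(z)>t\}\ \geq\ \#\{(a,b)\in D_O\mid\varphi(a)>t\}\,.
\]
Integrating over $t\geq0$, we obtain
\begin{equation}\label{eq:integrated}
\sum_{e\in T}\gamma(e)-\sum_{z\in Z}g(z)\ \geq\ \sum_{(a,b)\in D_O}\varphi(a)\,.
\end{equation}

Root $T$ at a point of height $h$, and assign to each edge $e$ its end $z_e$ farther from the root.
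Every vertex other than the root is assigned once, and $\gamma(e)\leq\omega(e)+g(z_e)$.
Hence the left side of~\eqref{eq:integrated} is at most $\omega(T)-h$.
Combining this with~\eqref{eq:weight} gives
\[
h+\sum_{(a,b)\in D_O}\max\{0,\varphi(a)-b\}\leq S\,,
\]
which is~\eqref{eq:main}.
Since $c_p(h)\geq e_p$, it follows that $h\leq\Lambda$.

Finally, apply~\eqref{eq:main} to $(X,Z_r)$ and discard the terms with $b>r$.
By Lemma~\ref{lem:restrict} and Remark~\ref{rem:elementary}(a),
\[
\Psi_r(h)\leq\Psi_r(h_r)\leq h_r+\sum_{p\in D_O^r}c_p(h_r)\leq S(r)\,.
\]
As $h\geq\max\{\eta,\delta/2\}$, we conclude that $h\geq\lambda$.
\qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{sec:proof-converse}

The conditions are necessary by~\eqref{eq:known} and Theorem~\ref{thm:bounds}.

For sufficiency, we use the following pairs.
An \emph{$h$-spine} is a finite subset $Z\subset[0,\infty)$ that contains $0$, has maximum at least $h$, and has consecutive gaps at most $h$.
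We give it the metric $\min\{|y-z|,h\}$ and the subset $X=\{0\}$.
At every scale, its components are the same as for the usual metric.
Hence $D_O$ is empty and the bars are the gaps.
A point $y$ has height $\min\{y,h\}$, so the Hausdorff distance is $h$.

Suppose that $\delta\leq2h$ and $\Phi(h)\leq S$.
Choose an $h$-spine with maximum $S-\sum_{p\in P}c_p(h)\geq h$ that contains every number $s_p(h)$, and whose gaps are at most every second coordinate in $P$.
For each $p=(a,b)\in P$ in turn, apply Lemma~\ref{lem:tooth} with $x=0$, with $v=y=s_p(h)$, and with any multiset $Q$ in $(0,b]$ of sum $q=c_p(h)$.
Earlier applications preserve distances and heights on the spine.
Also, $y+b+q=a$ and $y\leq a/2$, so the hypotheses hold.
By Remark~\ref{rem:elementary}(c), all new points have height at most $h$.
The resulting pair has $D_O=P$, total bar length $S$ and Hausdorff distance $h$.
\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(i)}

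The first inclusion is Theorem~\ref{thm:bounds}.
For the second, let $h\in[\lambda,\Lambda]$.
We repeat the previous construction with the prescribed bars.

List $D_O$ as $p_i=(a_i,b_i)$, for $1\leq i\leq m$, with $b_1\leq\dots\leq b_m$.
Put $s_i=s_{p_i}(h)$, $c_i=c_{p_i}(h)$, $t_i=\max_{j\leq i}s_j$ and $\varepsilon_i=\eta(b_i)$.
Since $h\geq\lambda$,
\begin{equation}\label{eq:budget}
t_i+\sum_{j\leq i}c_j\leq\Psi_{b_i}(h)\leq S(b_i)\,.
\end{equation}
We distribute the bars among the successive gaps of a spine and multisets $Q_1,\dots,Q_m$, whose sums will satisfy $q_i\leq c_i$.
Let $L$ denote the current length of the spine, initially zero.
At step $i$, a bar is \emph{available} if it is unused and at most $b_i$.
Each available bar is at most $\varepsilon_i$, and by~\eqref{eq:budget} their total is at least $t_i+c_i-L$.
Step $i$ has two parts.
\begin{enumerate}
\item While $L<t_i$, add an available bar as the next gap of the spine. Afterwards, $t_i\leq L\leq t_i+\varepsilon_i$, because $t_i$ and $\varepsilon_i$ are non-decreasing in $i$.
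\item Let $Q_i$ be a maximal multiset of available bars with sum $q_i\leq c_i$. The available total was at least $c_i-\varepsilon_i$, so maximality gives $q_i\geq c_i-\varepsilon_i$.
\end{enumerate}
After step $m$, add all unused bars to the spine.
Its length is then at least $S-\sum_ic_i\geq h$, by Remark~\ref{rem:elementary}(b), and its gaps are at most $\eta\leq h$.
Thus it is an $h$-spine.

Let $y_i$ be the largest point of the spine that is at most $\min\{s_i,b_i+q_i\}$.
This minimum is at least $s_i-\varepsilon_i$, since $b_i+c_i=a_i-s_i\geq s_i$.
The part of the spine built by the end of step $i$ reaches $s_i$ and has gaps at most $\varepsilon_i\leq b_i$.
Hence $y_i\geq s_i-2\varepsilon_i$, and $y_i$ is connected to $0$ at scale $b_i$.
Also, $y_i\leq h$, so its height is $y_i$, and
\[
y_i+b_i+q_i\ \geq\ \max\{b_i,\ a_i-3\varepsilon_i\}\,.
\]
Therefore, Lemma~\ref{lem:tooth}, with $v=y_i$, $x=0$ and $Q=Q_i$, adds the $i$-th finite point of $D^-$.
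The new heights are at most $q_i\leq c_i\leq h$.
Doing this for all $i$ gives a pair with diagram $D^-$ and Hausdorff distance $h$.
\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(ii)}

Fix a realization $(X,Z)$ of $D$, and put $m=\ell-1$.
If $\eta=0$, then $X=Z$ and $\lambda=\Lambda=\mu=0$, so assume that $\eta>0$.
We have $\mu\leq2\lambda$ because $\eta\leq\lambda$ and $\sigma\leq\delta\leq2\lambda$.
Lemma~\ref{lem:shortcut} gives $\inf\cH(D)\leq\mu$.
By the same lemma, the remaining claims follow once we find a realization with Hausdorff distance at least $\Lambda-\mu/2-2m\eta$.
To build it, we keep the given realization up to the last scale at which bars are scarce, and add the later points with Lemma~\ref{lem:tooth}.

\smallskip
\emph{Partial realizations.}
By repeated use of Lemma~\ref{lem:contract}, we can list $D_O$ as $p_i=(a_i,b_i)$, with $b_1\leq\dots\leq b_m$, so that each diagram $\{p_1,\dots,p_i\}\sqcup D_\infty$ is realized by a pair with the same function $h_r$ as $(X,Z)$.
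Write $\sigma_i=\sigma_{p_i}$ and $e_i=e_{p_i}$.

An \emph{$i$-stage} is a pair whose finite points are $p_1,\dots,p_i$ and whose bars form a sub-multiset of the bars of $D$ that are at most $b_i$, together with a marked point.
The $0$-stage is a single point.
The \emph{defect} of a stage is its total bar length minus the height of its mark.
Appending a bar at the mark, and moving the mark to the new point, does not change the defect.
Put $H_0=E_0=0$ and
\[
H_i=\max\{h_{b_i},\sigma_1,\dots,\sigma_i\},\qquad E_i=\sum_{j\leq i}(e_j+2\eta)\,.
\]
Both sequences are non-decreasing.
It suffices to find an $m$-stage with defect at most $E_m+\mu/2$.
Indeed, appending all unused bars then realizes $D$, with a mark of height at least $S-E_m-\mu/2=\Lambda-2m\eta-\mu/2$.

Apply Lemma~\ref{lem:restrict}, with $r=b_i$, to the realization of $\{p_1,\dots,p_i\}\sqcup D_\infty$.
This gives an $i$-stage $\mathcal{Z}_i$ with Hausdorff distance $h_{b_i}$, which we mark at a highest point.
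By~\eqref{eq:known}, $h_{b_i}\geq(a_j-b_j)/2$ for $j\leq i$.
Also, $\sigma_j-(a_j-b_j)/2$ is at most $b_j/2$ because $\sigma_j\leq a_j/2$, and at most $\sigma_j/2$ because $\sigma_j\leq a_j-b_j$.
Hence
\begin{equation}\label{eq:gap}
H_i-h_{b_i}\leq\tfrac12\min\{b_i,\sigma\}\,.
\end{equation}

\smallskip
\emph{The starting stage.}
Let $k$ be the largest index in $\{1,\dots,m\}$ with $S(b_k)<H_k+E_k$, or $k=0$ if there is none.
If $k>0$, then by~\eqref{eq:gap} the defect of $\mathcal{Z}_k$ is at most $E_k+\frac12\min\{b_k,\sigma\}$.
The $0$-stage has defect zero.
Thus, we are done if $k=m$.
If $0<k<m$, then $S(b_{k+1})\geq H_{k+1}+E_{k+1}>S(b_k)$, so some bar exceeds $b_k$, and $b_k<\eta$.
Hence, whenever $k<m$, the following statement holds for $i=k$:
\begin{quote}
there is an $i$-stage with a mark of height at most $H_i$ and with defect at most $E_i+\eta/2$.
\end{quote}
We prove it for $k<i\leq m$ by induction. The case $i=m$ finishes the proof.

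\smallskip
\emph{The inductive step.}
Take such an $(i-1)$-stage, with a mark of height $t\leq H_i$.
Since $i>k$, the unused bars that are at most $b_i$ have total length at least
\[
S(b_i)-(t+E_{i-1}+\eta/2)\ \geq\ (H_i-t)+e_i+\eta\,.
\]
Append such bars at the mark, one at a time, and stop when the next one would raise its height above $H_i$.
The height of the mark now exceeds $H_i-\eta\geq\sigma_i-\eta$, and the remaining bars of this kind have total length at least $e_i+\eta$.

The current pair has no free component at scale $\eta$.
Hence there is a path from its subset to the mark with steps at most $\eta$.
Let $v$ be the first vertex of this path whose height $y$ exceeds $\sigma_i-\eta$.
Then $y\leq\sigma_i$, since either $y=0$ or the preceding vertex has height at most $\sigma_i-\eta$.
Thus
\[
0\leq a_i-b_i-y=e_i+\sigma_i-y<e_i+\eta\,.
\]
Among the remaining bars that are at most $b_i$, choose a minimal multiset $Q$ with sum $q\geq a_i-b_i-y$.
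Then $q<e_i+2\eta$.
Since $y\leq a_i/2$, we also have $y\leq a_i-y\leq b_i+q$.
All second coordinates in the current diagram are at most $b_i$, so the current space is connected at scale $b_i$.
Therefore, Lemma~\ref{lem:tooth} adds $p_i$ and the bars in $Q$.
The height of the mark does not change, and the defect grows by $q<E_i-E_{i-1}$.
This completes the induction.
\qed

\subsection{Proof of Theorem~\ref{thm:tree}}

The case $X=Z$ is trivial, so assume that $X\neq Z$.
For $j\geq\ell$, we have $\beta_j>t$ exactly when $z_j$ has the least index in a free component of $\VR_t(Z)$.
By Proposition~\ref{prop:count}(a), the numbers $\beta_j$ with $j\geq\ell$ are therefore the bars.
The set $Y_x$ lies in the component of $x$ in $\VR_\eta(Z)$, so $\#Y_x\leq c_f$, and $\tau\leq S_f$.

Let $C$ be a component of $\VR_t(Z)$ that meets $Y_x$.
If $C$ is free, then $C\subseteq Y_x$, because $u(\cdot,x')$ is constant on $C$ for every $x'\in X$.
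If $C$ is not free, then $x\in C$, by the definition of $Y_x$.
In particular, writing $\nu_x(t)$ for the number of free components of $\VR_t(Z)$ contained in $Y_x$, we have
\begin{equation}\label{eq:tau}
\tau_x=\int_0^\infty\nu_x(t)\,dt\,.
\end{equation}

\smallskip
\emph{The upper bound.}
Let $z\in Z\setminus X$.
For each simple path from $z$ to $X$ in the complete graph on $Z$, list its edge lengths in non-increasing order, followed by zeros.
Choose a path $z=v_0,\dots,v_k=x$ whose list is lexicographically least.

Suppose that $d(v_i,v_{i+1})>t$.
Then no $v_j$ with $j\leq i$ is connected in $\VR_t(Z)$ to $X$, or to a vertex $v_{j'}$ with $j'>i$.
Otherwise, rerouting and deleting cycles would give a path from $z$ to $X$ whose edges longer than $t$ form a proper subset of the previous ones, and its list would be smaller.

This has two consequences.
First, for $j<k$ and $t=\min_{x'\in X}u(v_j,x')$, all edges after $v_j$ have length at most $t$.
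Hence $t>0$ and $v_j\in Y_x$.
Second, for any $t$, the initial vertices of the edges longer than $t$ lie in distinct free components of $\VR_t(Z)$.
These components meet $Y_x$, so at most $\nu_x(t)$ edges of the path are longer than $t$.
By~\eqref{eq:tau}, the path has length at most $\tau_x$, and $d(z,X)\leq\tau$.

\smallskip
\emph{The converse.}
Let $h\in[\eta,\tau]$, and choose $x$ with $\tau_x=\tau$.
The partitions into components are nested.
Hence we can order $\{x\}\cup Y_x$ as $x=y_0,y_1,\dots,y_k$ so that every component, at every scale, meets this list in consecutive elements.
Form a weighted graph $G$ on $Z$ with the following edges:
\begin{itemize}
\item the path with edges $[y_{i-1},y_i]$ of length $u(y_{i-1},y_i)$;
\item an edge $[y,z]$ of length $u(y,z)$ for any two points of $Z\setminus Y_x$;
\item an edge $[x,y_i]$ of length $h$ for each $i\geq1$.
\end{itemize}
Since $u(x,y_i)\leq\eta\leq h$, every edge of length at most $t$ has both ends in one component of the original $\VR_t(Z)$.
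Conversely, let $C$ be such a component.
Its intersections with the path and with $Z\setminus Y_x$ are each connected by edges of length at most $t$.
If $C$ meets both $Y_x$ and $Z\setminus Y_x$, then it is not free, so both intersections contain $x$.
Hence the shortest path metric of $G$ has the same components as $d$ at every scale, and thus the same triplet merge tree.

At scale $t$, the path splits into $1+\nu_x(t)$ pieces, so its length is $\tau$ by~\eqref{eq:tau}.
Every route from $y_k$ to $X$ passes through $x$, so $y_k$ has height $\min\{\tau,h\}=h$.
The other points of $Y_x$ have height at most $h$, and those of $Z\setminus Y_x$ have height at most $\eta\leq h$.
Thus, the Hausdorff distance is $h$.
\qed

\end{document}
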